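# Worst-Case Sample Size of Model Order Selection with Untapered Toeplitz Whitening: $(1+\sqrt2)^{4p+O(\log p)}$ Snapshots per Sensor for $p$ Orthogonal Sources of Equal Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—Terreaux, Ovarlez and Pascal count sources in Complex Elliptically Symmetric (CES) noise by whitening the data with their own Toeplitz-rectified sample covariance matrix, then thresholding the eigenvalues of a Maronna M-estimator. This paper determines how far a better threshold or weight function can take this procedure. We consider $p$ Gaussian sources of equal power with orthonormal steering vectors, and a positive noise spectrum with summable correlations. The dimension $m$ and the sample size $N$ grow proportionally, with $p$ fixed. Let $\beta=1+\sqrt2$ and let $K$ be an absolute constant. If $N/m\le\beta^{4p}/(Kp^5)$, an explicit set of sources in Gaussian noise is undercounted at every signal-to-noise ratio, by every fixed threshold above the noise edge. Conversely, a ratio $N/m$ of order $p^{24}\beta^{4p}$ suffices for all orthonormal steering vectors, at any fixed power no smaller than the peak of the noise spectrum, under standard conditions on the texture. Each further source thus costs a factor $\beta^4\approx34$ in the worst case. The proof finds the fastest possible exponential decay of the eigenvalue tail of the autocorrelation matrix of a long finite signal.**

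## I. INTRODUCTION

Many array processing methods need the number of sources, which is usually read from the eigenvalues of an estimated covariance matrix [1]. When the dimension $m$ is comparable to the number $N$ of snapshots, Random Matrix Theory tells when this is possible. In white Gaussian noise, a source produces an isolated eigenvalue exactly when its relative power exceeds $\sqrt{m/N}$, whatever the fixed number of sources [2], [3]. Couillet [4] obtained the corresponding result for Maronna's M-estimators in white CES noise.

Correlated noise has to be whitened first. Vinogradova, Couillet and Hachem [5] showed that a Toeplitz covariance can be estimated, without any taper, by averaging the diagonals of the Sample Covariance Matrix (SCM). Terreaux, Ovarlez and Pascal [6] combined this step with a Maronna estimator and proved consistency for source-free data. In use, however, the whitening matrix is computed from data that contain the sources.

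The available guarantees cover cases where the sources leave no trace in this matrix. The signal is random along the Toeplitz direction in [5] and in its long-memory extension [7]. The steering vectors are absolutely summable in [8], [9]. Plane waves and smooth spectral signatures meet neither condition, and they are partly removed by their own whitening.

This article measures that effect for $p$ orthogonal sources of equal power, a configuration that is easy when the noise covariance is known. With $\beta=1+\sqrt2$, the worst-case ratio $N/m$ needed to count them is $\beta^{4p}$, up to a power of $p$. The lower bound is an example in Gaussian noise. The upper bound holds for all orthonormal steering vectors and for the CES noises of Section II-A. Both concern the whitening step of [6], and the lower bound does not apply to arbitrary estimators (Section III-C).

The result rests on an extremal problem: how well can the autocorrelation matrix of a signal of length $m$ be approximated with rank $p$? For $p=1$ and $m\to\infty$, Garsia, Rodemich and Rumsey [10] showed that at most a fraction $0.6869\ldots$ of the trace can be captured. We prove that for $m\ge p^2$ the smallest remaining fraction is $\beta^{-2p}$, up to a power of $p$.

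The example is a Dolph–Chebyshev window [11], and the rate $\beta^2$ is familiar from Fourier extension [12]. The main work is to show that no other window and subspace do better. This uses a new inequality for factors of polynomials, related to those of Mahler [13] and Boyd [14], whose exponent counts exceptional zeros instead of the degree.

Section II gives the model, the example, its optimality and the order selection theorem. Section III draws consequences.

*Notation*: Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the Loewner order, and $\lambda_1\ge\lambda_2\ge\cdots$ are eigenvalues. The unit circle $\mathbb T$ carries the uniform probability $\sigma$ and the supremum norm $\|\cdot\|_\infty$. A vector $\mathbf a=(a_0,\dots,a_{m-1})^T$ is identified with the polynomial $a(z)=\sum a_kz^k=\mathbf d(z)^H\mathbf a$, where $\mathbf d(z)=(1,\bar z,\dots,\bar z^{m-1})^T$. The letter $K$ denotes absolute constants that may change from line to line. Random limits are in probability, and "w.h.p." means with probability tending to one. We write $\mathbf A\simeq\mathbf B$ if $(1-\delta)\mathbf B\preceq\mathbf A\preceq(1+\delta)\mathbf B$ w.h.p. for every $\delta>0$.

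## II. THEORETICAL ASPECTS

### A. Model and Assumptions

The observations are
$$\mathbf y_i=\sqrt\theta\,\mathbf M\mathbf s_i+\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i,\qquad 1\le i\le N. \tag{1}$$
The deterministic $m\times p$ matrix $\mathbf M$ has orthonormal columns, and $\mathbf P=\mathbf M\mathbf M^H$. The $\mathbf s_i$ are $\mathcal{CN}(0,\mathbf I_p)$ and the $\mathbf x_i$ are uniform on the complex sphere of radius $\sqrt m$. All the $\mathbf s_i,\mathbf x_i,\tau_i$ are independent. The order $p$ is fixed, while $m,N\to\infty$ with $m/N\to c>0$. We assume the following.

- $\mathbf C$ is the Toeplitz matrix of a fixed absolutely summable sequence $(c_k)$ whose spectral density has values in $[f_{\min},1]$, with $f_{\min}>0$. Hence $f_{\min}\mathbf I\preceq\mathbf C\preceq\mathbf I$.
- The weight $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ is increasing, with limit $\phi_\infty\in(1,1/c)$.
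- Either the noise is Gaussian, that is $2m\tau_i\sim\chi^2_{2m}$, and we set $\tau\equiv1$; or the $\tau_i$ are copies of a variable $\tau>0$ with mean one and finite variance, such that $\mathbb P(\tau>x)=o(\phi(ax)-\phi(bx))$ as $x\to\infty$ for all $a>b>0$.

The Toeplitz rectification of a matrix $\mathbf A$ is
$$[\mathcal T(\mathbf A)]_{k,l}=\frac1m\sum_{i-j=k-l}A_{i,j}.$$
The procedure of [6] forms $\check{\mathbf C}=\mathcal T(\mathbf Y\mathbf Y^H/N)$, where $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]$. It then computes the Maronna estimator $\check{\mathbf\Sigma}$ of the vectors $\check{\mathbf C}^{-1/2}\mathbf y_i$, and returns
$$\hat p(t)=\#\{k:\lambda_k(\check{\mathbf\Sigma})>t\}.$$
By affine equivariance, $\check{\mathbf\Sigma}=\check{\mathbf C}^{-1/2}\hat{\mathbf\Sigma}\check{\mathbf C}^{-1/2}$, where
$$\hat{\mathbf\Sigma}=\frac1N\sum_iu\Big(\frac1m\mathbf y_i^H\hat{\mathbf\Sigma}^{-1}\mathbf y_i\Big)\mathbf y_i\mathbf y_i^H .$$

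Define the non-increasing function $v$ by $v\big(x/(1-c\phi(x))\big)=u(x)$, and let $\psi(x)=xv(x)$, which is at most $\phi_\infty/(1-c\phi_\infty)$. Let $\gamma$ solve $\mathbb E[\psi(\tau\gamma)/(1+c\psi(\tau\gamma))]=1$, and put $\bar w=\mathbb E[\tau v(\tau\gamma)]$. We use two known results.

First, for fixed $\theta\ge0$, [4, Theorem 1] gives
$$\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\to0,\qquad\hat{\mathbf S}=\frac1N\sum_iv(\tau_i\gamma)\,\mathbf y_i\mathbf y_i^H. \tag{2}$$
It is stated there for $\mathbf C=\mathbf I$ and steering vectors whose Gram matrix has a diagonal limit. Our case follows by multiplying by $\mathbf C^{-1/2}$, rotating the $\mathbf s_i$ and passing to subsequences.

Second, consider Gaussian data whose covariance has a fixed number of eigenvalues equal to $\ell\ge1$, the others being one. The corresponding SCM eigenvalues tend to $(1+\sqrt c)^2$ if $\ell\le1+\sqrt c$, and to a strictly larger limit otherwise [3].

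### B. Signal Whitening

Let $(\mathbf J_s\mathbf a)_k=a_{k+s}$, with zero padding. Comparing entries gives
$$\mathcal T(\mathbf A)=\frac1m\sum_{|s|<m}\mathbf J_s^H\mathbf A\mathbf J_s=\int\frac{\mathbf d^H\mathbf A\mathbf d}{m}\;\mathbf d\,\mathbf d^H\,d\sigma. \tag{3}$$
Thus $\mathcal T$ preserves the Loewner order, the trace and the identity, and it is self-adjoint for the trace inner product. We call $\mathbf d^H\mathbf A\mathbf d/m$ the symbol of $\mathbf A$. The symbol $\kappa$ of the projector $\mathbf P$ takes values in $[0,1]$.

The sources add $\theta\mathbf P$ to the covariance and $\theta\mathcal T(\mathbf P)$ to the mean of $\check{\mathbf C}$. The next theorem gives a signal direction that the second term contains almost entirely.

**Theorem 1** (A nearly absorbed source). *Let $p\ge3$ and $m\ge p^2$. Let $\mathbf P$ be the orthogonal projector onto the span of the $p$ vectors*
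$$\mathbf e_\xi=(e^{\mathrm i\pi\xi k/m})_{0\le k<m},\qquad\xi=-\tfrac{p-1}2,\,-\tfrac{p-1}2+1,\,\dots,\,\tfrac{p-1}2 .$$
*There is a unit vector $\mathbf a_0$ in the range of $\mathbf P$ such that $\mathbf a_0^H\mathcal T(\mathbf P)\mathbf a_0\ge1-K\sqrt p\,\beta^{-2p}$ and*
$$\mathbf a_0\mathbf a_0^H\preceq(1+\varepsilon_p^+)\,\mathcal T(\mathbf P),\qquad\varepsilon_p^+=Kp^{5/2}\beta^{-2p}. \tag{4}$$

*Proof.* The $\mathbf e_\xi$ form a Vandermonde system with distinct nodes, so $\mathbf P$ has rank $p$. Let $\mathcal F$ be the translation-invariant space spanned by the functions $e^{\mathrm i\pi\xi t}$, and put $t_k=k/m-1/2$ for $k\in\mathbb Z$. The range of $\mathbf P$ consists of the samples of elements of $\mathcal F$ at $t_0,\dots,t_{m-1}$. With $T_d$ the Chebyshev polynomial of degree $d$, set
$$F(t)=\cos(\pi t)\,T_{p-3}\big(\sqrt2\cos(\pi t/2)\big).$$
By the parity of $T_{p-3}$, we have $F\in\mathcal F$. For $0\le k<m$, define
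$$a_k=F(t_k),\qquad \tilde a_k=m\big(F(t_{k+1})-F(t_k)\big).$$
Since $F(\pm1/2)=0$, we have $\tilde a(z)=m(z^{-1}-1)a(z)$.

Write $x=\sqrt2\cos(\pi t/2)$, so that $\cos\pi t=x^2-1$. For $1/2\le|t|\le3/2$ we have $|x|\le1$ and $|(1-x^2)T_d'(x)|\le d$. Hence $|F|\le1$ and $|F'|\le\pi p$ on that set.

For $|t|\le1/4$ we have $T_d(x)\ge\frac12e^{d\operatorname{arcosh}x}$ and $\operatorname{arcosh}x=\log\beta-O(t^2)$. So $F\ge\beta^p/K$ on $|t|\le1/(4\sqrt p)$, an interval containing at least $m/(4\sqrt p)$ of the $t_k$. Therefore
$$\|\mathbf a\|^2\ge m\beta^{2p}/(K\sqrt p). \tag{5}$$

For $|s|<m$, the vector $(F(t_{k+s}))_k$ lies in the range of $\mathbf P$. It differs from $\mathbf J_s\mathbf a$ in at most $|s|$ entries, each time by at most one. Thus $\|(\mathbf I-\mathbf P)\mathbf J_s\mathbf a\|^2\le|s|$. The same argument gives $\|(\mathbf I-\mathbf P)\mathbf J_s\tilde{\mathbf a}\|^2\le\pi^2p^2|s|$. Applying (3) to $\mathbf I-\mathbf P$, we get
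$$\int(1-\kappa)|a|^2d\sigma\le m,\qquad\int(1-\kappa)\,m^2|1-z|^2|a|^2d\sigma\le\pi^2p^2m. \tag{6}$$
With $\mathbf a_0=\mathbf a/\|\mathbf a\|$, the first claim follows from (5) and (6).

Now take two consecutive frequencies $\xi$ with $|\xi|\le1$. For each of them,
$$\kappa(z)\ge\frac{|e_\xi(z)|^2}{m^2}=\frac{|1-e^{\mathrm i\pi\xi}z^m|^2}{m^2|1-e^{\mathrm i\pi\xi/m}z|^2}.$$
The two numerators add up to $4$, and each denominator is at most $2(\pi^2+m^2|1-z|^2)$. Hence $1/\kappa\le\pi^2+m^2|1-z|^2$, and (6) yields
$$\int\frac{|a_0|^2}{\kappa}\,d\sigma=1+\int\frac{1-\kappa}{\kappa}|a_0|^2d\sigma\le1+\frac{\pi^2(1+p^2)\,m}{\|\mathbf a\|^2}. \tag{7}$$
By the Cauchy–Schwarz inequality, every $\mathbf q$ satisfies
$$|\mathbf a_0^H\mathbf q|^2\le\int\frac{|a_0|^2}\kappa\,d\sigma\int\kappa|q|^2d\sigma .$$
The last integral is $\mathbf q^H\mathcal T(\mathbf P)\mathbf q$, so (5) and (7) prove (4). □

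### C. Optimality of the Example

For $\mathbf A\succeq0$, write $\operatorname{tail}_p(\mathbf A)=\sum_{k>p}\lambda_k(\mathbf A)$. By Ky Fan's principle and the self-adjointness of $\mathcal T$,
$$\varepsilon_{p,m}:=1-\max_{\mathbf P}\|\mathcal T(\mathbf P)\|=\min_{\|\mathbf a\|=1}\operatorname{tail}_p\big(\mathcal T(\mathbf a\mathbf a^H)\big), \tag{8}$$
where the maximum is over all orthogonal projectors of rank $p$. Here $\mathcal T(\mathbf a\mathbf a^H)$ is the autocorrelation matrix of $\mathbf a$, normalized to trace one.

**Theorem 2** (Sharp exponent). *For $p\ge3$ and $m\ge p^2$,*
$$\varepsilon_p^-:=\frac{\beta^{-2p}}{Kp^{12}}\;\le\;\varepsilon_{p,m}\;\le\;K\sqrt p\,\beta^{-2p}.$$

The proof needs the following lemma. The potential theory it uses can be found in [15, Ch. 3–4].

**Lemma 1** (Division with few exceptional zeros). *Let $1\le p<n$. Let $Q$ be a polynomial of degree $n$ with $n$ distinct zeros on $\mathbb T$ and $\|Q\|_\infty\le1$. Suppose that $|Q'|\ge1/2$ at all but at most $p$ of these zeros. Then every polynomial $V$ of degree at most $n$ satisfies*
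$$\|V\|_\infty\le Kn^2e^{Kp^3/n^2}\,\beta^p\,\|VQ\|_\infty .$$

*Proof.* Put $L=\log\beta$, $b=\log(16en^2)$ and $r=6p/n+\sqrt{b/n}$. Then
$$nr^3\le K(1+p^3/n^2). \tag{9}$$
Suppose first that $r>1/16$, so that $n\le K(1+p^3/n^2)$. Bernstein's derivative bound gives $\|Q\|_\infty\ge1/(2n)$. The claim then follows from Mahler's inequality $\|V\|_\infty\|Q\|_\infty\le4^n\|VQ\|_\infty$ [13].

From now on $r\le1/16$. After a rotation and a scaling of $V$, we may assume $\|V\|_\infty=|V(1)|$ and $\|VQ\|_\infty=1$.

*Step 1: smoothing.* Let $\delta=1/(4n^2)$, and define the subharmonic functions
$$f(z)=\frac1{2\delta}\int_{-\delta}^\delta\log|V(ze^{\mathrm it})|\,dt,\qquad h(z)=\frac1{2\delta}\int_{-\delta}^\delta\log|Q(ze^{\mathrm it})|\,dt .$$
The maximum principle and Bernstein's bound give
$$f+h\le2n\log^+|z|,\qquad h(0)\le0,\qquad f(1)\ge\log(\|V\|_\infty/2). \tag{10}$$

Let $E$ be the union of the arcs $\{xe^{\mathrm it}:|t|\le\delta\}$ over the zeros $x$ with $|Q'(x)|\ge1/2$. For such a zero and $|t|\le2\delta$,
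$$|Q(xe^{\mathrm it})|\ge|t|/2-n^2t^2/2\ge|t|/4 .$$
Thus $h\ge\log(\delta/(4e))=-b$ on $E$. The function $h$ is continuous. Its Riesz measure has mass $n$ and a bounded density on $\mathbb T$. The restriction $\mu$ of this measure to $\mathbb T\setminus E$ has mass at most $p$.

The set $E$ is a nonempty finite union of arcs and is not all of $\mathbb T$. Its complement $\Omega$ in the Riemann sphere is therefore a regular domain. Let $G$ be its Green function, extended by zero on $E$. It is symmetric and invariant under $z\mapsto1/\bar z$.

The function $h+\int G(\cdot,y)\,d\mu(y)-nG(\cdot,\infty)$ is harmonic in $\Omega$, including at infinity. Its lower limits on $E$ are at least $-b$. By the minimum principle,
$$h(z)\ge-b+nG(z,\infty)-\int G(z,y)\,d\mu(y). \tag{11}$$

*Step 2: the Green function is small on $\mathbb T$.* Let $\eta_*=\max_{\mathbb T}G(\cdot,\infty)$ and
$$g_0=G(0,\infty)=\int G(\cdot,\infty)\,d\sigma .$$
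For $y\in\mathbb T$ we have $G(0,y)=G(y,\infty)$. Hence (11) at $z=0$ gives $ng_0\le b+p\eta_*$.

Outside the unit disc, $G(z,\infty)-\log|z|$ is harmonic and nonnegative, with value $g_0$ at infinity. Apply Harnack's inequality on $|z|=1+r$, and then the maximum principle to the subharmonic function $G(\cdot,\infty)$ inside that circle. This gives
$$\eta_*\le r+\frac{3g_0}r\le r+\frac{3b}{rn}+\frac{3p\,\eta_*}{rn}\le4r+\frac{\eta_*}2 .$$
Therefore $\eta_*\le8r\le1/2<L$.

*Step 3: averaging over a level curve.* If $1\in E$, then $f(1)\le-h(1)\le b$ and the lemma follows from (10). Otherwise let $g=G(\cdot,1)$ and $\eta=g(0)=g(\infty)\le\eta_*$.

The set $D=\{g>L\}$ is bounded. It is connected by the maximum principle, and it is regular, with Green function $g-L$ for the pole $1$. Let $\omega$ be its harmonic measure at $1$. The Poisson–Jensen formula, applied to $f$, $\log^+|z|$ and $h$, gives
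$$\int f\,d\omega\ge f(1),\qquad\int\log^+|z|\,d\omega=\int(g-L)_+\,d\sigma,$$
$$\int h\,d\omega=h(1)+\int(g-L)_+\,d\mu\ge-b+n\eta-\int\min(g,L)\,d\mu .$$
The last inequality uses (11), and the last integral is at most $pL$. Integrating the first inequality of (10) against $\omega$, we obtain
$$f(1)\le pL+b+n\Big(2\int(g-L)_+\,d\sigma-\eta\Big). \tag{12}$$

*Step 4: the bracket in (12) is at most $K\eta^3$.* The function $g+\log|z-1|$ is subharmonic in the plane and harmonic off $E$. It equals $\log|z|+\eta+o(1)$ at infinity. Hence, for some probability measure $\nu$ on $E$,
$$g(z)=\eta+\int\log\Big|\frac{1-\bar yz}{1-z}\Big|\,d\nu(y).$$
Each of these Möbius maps sends the unit disc onto a half-plane whose boundary passes through $0$. Its argument therefore stays in an open interval of length $\pi$. It follows that $g=\operatorname{Re}\Gamma$ in the disc, for a holomorphic function $\Gamma$ with $\operatorname{Re}\Gamma>0$ and $|\operatorname{Im}\Gamma|<\pi/2$.

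The map $\sinh$ takes this half-strip conformally onto the right half-plane. There, $\operatorname{Re}\operatorname{arsinh}$ is positive, harmonic and of logarithmic growth. It is thus the Poisson integral of its boundary values $\chi(y)=\operatorname{arcosh}\max(|y|,1)$ at the points $\mathrm iy$.

Let $H$ be the Poisson integral of $(\chi-L)_+$. Then $H(\sinh\Gamma)$ is a harmonic majorant of $(g-L)_+$ in the disc. By Fatou's lemma,
$$\int(g-L)_+\,d\sigma\le H(\sinh\Gamma(0)).$$
Write $\Gamma(0)=\eta+\mathrm i\alpha$. Then $\sinh\Gamma(0)=x_0+\mathrm iy_0$, where $x_0=\sinh\eta\cos\alpha$ and $y_0=\cosh\eta\sin\alpha$. Note that $|y_0|<\sqrt2=\cosh L$. Integrating by parts and substituting $s=\sqrt{y^2-1}$,
$$\begin{aligned}H(x_0+\mathrm iy_0)&\le\frac{x_0}\pi\int_{\sqrt2}^\infty(\chi(y)-L)\Big[\frac1{(y-y_0)^2}+\frac1{(y+y_0)^2}\Big]dy\\&=\frac{2x_0}\pi\int_1^\infty\frac{ds}{s^2+1-y_0^2}.\end{aligned}$$
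For $s\ge1$ we have $s^2+1-y_0^2\ge(1-\sinh^2\eta)(s^2+\cos^2\alpha)$. Consequently, since $\eta\le1/2$,
$$2\int(g-L)_+\,d\sigma\le\frac{\sinh\eta}{1-\sinh^2\eta}\cdot\frac4\pi\arctan(\cos\alpha)\le\eta+K\eta^3 .$$
This is where the value of $\beta$ matters: $\sinh L=1$ produces the bound $\arctan1=\pi/4$, which cancels the term of order $\eta$ in (12).

We conclude that $f(1)\le pL+b+Knr^3$. With (9) and (10), this proves the lemma. □

*Proof of Theorem 2.* The upper bound is the first claim of Theorem 1. For the lower bound, we first show that for all $1\le p<n$,
$$\varepsilon_{p,n}\ge K^{-1}n^{-8}e^{-Kp^3/n^2}\beta^{-2p}. \tag{13}$$

Let $\mathbf a\in\mathbb C^n$ be a unit vector. By (3),
$$\mathbf q^H\mathcal T(\mathbf a\mathbf a^H)\mathbf q=\frac1n\int|aq|^2d\sigma,$$
so $\lambda=\lambda_{p+1}(\mathcal T(\mathbf a\mathbf a^H))$ is positive. Put $s=(4n^4\lambda)^{-1/2}$ and $W=\max(1,s|a|)$ on $\mathbb T$.

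Choose weighted Fekete points [16], that is, points $x_1,\dots,x_n\in\mathbb T$ maximizing $\prod_jW(x_j)\prod_{i<j}|x_i-x_j|$. They are distinct. Moving one point at a time shows that their Lagrange polynomials satisfy
$$W|\ell_j|\le W(x_j)\quad\text{on }\mathbb T. \tag{14}$$

Call $j$ exceptional if $W(x_j)>1$, in which case $W(x_j)=s|a(x_j)|$. If $q$ lies in the span of the exceptional $\ell_j$, then
$$\|\mathbf q\|\le\|q\|_\infty\le\sum_{j\ \mathrm{exceptional}}W(x_j)|q(x_j)|\le sn\|aq\|_\infty\le sn\Big(2n\int|aq|^2d\sigma\Big)^{1/2}.$$
This says that $\mathbf q^H\mathcal T(\mathbf a\mathbf a^H)\mathbf q\ge2\lambda\|\mathbf q\|^2$. By the Courant–Fischer theorem, at most $p$ indices are exceptional.

Let $Q$ be a multiple of $\prod_j(z-x_j)$ with $\|WQ\|_\infty=1$. At a point $z$ where this maximum is attained, (14) gives
$$1=W(z)|\ell_j(z)|\,|z-x_j|\,|Q'(x_j)|\le2W(x_j)|Q'(x_j)| .$$
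So $|Q'(x_j)|\ge1/2$ whenever $j$ is not exceptional. Moreover $\|Q\|_\infty\le1$ and $\|saQ\|_\infty\le1$. Lemma 1 with $V=sa$ gives
$$s\le\|sa\|_\infty\le Kn^2e^{Kp^3/n^2}\beta^p .$$
Since $\lambda=1/(4n^4s^2)$, this proves (13).

It remains to remove the dependence on the dimension. Let $1\le k\le m$ and $n=\lceil m/k\rceil>p+1$. We claim that
$$\varepsilon_{p,m}\ge\varepsilon_{p+1,n}. \tag{15}$$
For a unit vector $\mathbf a\in\mathbb C^m$, write $a(z)=\sum_{j=0}^{k-1}z^ja^{(j)}(z^k)$ with $\mathbf a^{(j)}\in\mathbb C^n$. Form the $n\times n$ matrix $\mathbf A=\sum_j\mathcal T(\mathbf a^{(j)}\mathbf a^{(j)H})$. The function $\operatorname{tail}_{p+1}$ is a minimum of linear functions, hence superadditive. Thus $\operatorname{tail}_{p+1}(\mathbf A)\ge\varepsilon_{p+1,n}$.

For any polynomial $q$,
$$\int|a(z)q(z^k)|^2d\sigma=\sum_j\int|a^{(j)}q|^2d\sigma .$$
So the principal block of $\mathcal T(\mathbf a\mathbf a^H)$ on each residue class modulo $k$ is $(n/m)\mathbf A$, possibly with its last row and column deleted. By interlacing, each block has $\operatorname{tail}_p$ at least $(n/m)\varepsilon_{p+1,n}$.

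For a Gram matrix, $\operatorname{tail}_p$ is the least sum of squared distances from the underlying vectors to a $p$-dimensional subspace. It is therefore at least the sum of its values on disjoint principal blocks. Since $kn\ge m$, (15) follows.

Finally, take $n_0=\lceil p^{3/2}\rceil$ and $k=\lfloor m/n_0\rfloor$. Then $p+1<n_0\le n\le2n_0$, and (13) and (15) give the theorem. □

### D. Signal Subspace Rank Estimation

We now return to the random model (1).

**Lemma 2** (Whitening matrix in the presence of sources). *For every sequence $\theta=\theta_m\ge0$, we have $\check{\mathbf C}\simeq\mathbf B:=\mathbf C+\theta\,\mathcal T(\mathbf P)$.*

*Proof.* Let $f_0\ge f_{\min}$ be the symbol of $\mathbf C$, and let $\zeta_i(z)=\mathbf d(z)^H\mathbf C^{1/2}\mathbf x_i/\sqrt m$. For fixed $z$, these variables are independent, centered and uniformly sub-Gaussian, with variance $f_0(z)$.

We have $N^{-1}\sum\tau_i\to1$, and $\max\tau_i\le\sqrt N$ w.h.p. Condition on such textures, and consider
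$$\frac1N\sum_i\tau_i\big(|\zeta_i|^2-f_0\big),\qquad\frac1N\sum_i\sqrt{\tau_i}\,\zeta_i\,\overline{s_{i,j}}\quad(1\le j\le p).$$
By Bernstein's concentration inequality [17, Section 2.8], each exceeds $\delta\in(0,1)$ in modulus with probability at most $4e^{-\delta^2\sqrt N/K}$. They are trigonometric polynomials of degree less than $m$. Their suprema are thus at most twice their maxima over $7m$ equispaced points, and tend to zero.

Also $N^{-1}\sum\mathbf s_i\mathbf s_i^H\to\mathbf I_p$. Hence, uniformly in $z$ and $\theta$, the symbol of $\mathbf Y\mathbf Y^H/N$ equals
$$f_0+\theta\kappa+o(1)\big(1+\sqrt{\theta\kappa}+\theta\kappa\big)=(1+o(1))(f_0+\theta\kappa).$$
By (3), $\check{\mathbf C}\simeq\mathcal T(\mathbf C)+\theta\mathcal T(\mathbf P)$. Finally, $\|\mathcal T(\mathbf C)-\mathbf C\|\le\sum_{|k|<m}|kc_k|/m\to0$. □

**Theorem 3** (Number of snapshots). *Let $p\ge3$, and let the assumptions of Section II-A hold.*

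*(i) Suppose that the noise is Gaussian. Without sources, $\lambda_1(\check{\mathbf\Sigma})\to t_*:=\bar w(1+\sqrt c)^2$. Now let $\mathbf P$ be the projector of Theorem 1, and let $\theta_m>0$ be any sequence. If $\sqrt c\ge\varepsilon_p^+$, then $\hat p(t)\le p-1$ w.h.p. for every fixed $t>t_*$.*

*(ii) Consider any of the noises of Section II-A, and fix $\theta\ge1$. Suppose that $\sqrt c\le\varepsilon_p^-/(K\phi_\infty)$, and set $t=\bar w(1+\varepsilon_p^-/4)$. For every true order $p'\in\{0,\dots,p\}$ and every sequence of $m\times p'$ matrices $\mathbf M$ with orthonormal columns, $\hat p(t)=p'$ w.h.p.*

In terms of the limiting ratio $N/m$, the procedure fails in the worst case below $\beta^{4p}/(Kp^5)$, and succeeds above $K\phi_\infty^2p^{24}\beta^{4p}$. A threshold below $t_*$ is no remedy in (i), since it declares sources in pure noise.

*Proof.* (i) We can write $\mathbf Y=(\mathbf C+\theta\mathbf P)^{1/2}\mathbf Z$ with $\mathbf Z$ standard Gaussian. Apply (2) to $\mathbf Z$. Its textures tend to one uniformly, and the smallest eigenvalue of $\mathbf Z\mathbf Z^H/N$ tends to $(1-\sqrt c)^2>0$. Equivariance then gives, for any sequence $\theta_m$,
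$$\hat{\mathbf\Sigma}\simeq\bar w\,\mathbf Y\mathbf Y^H/N. \tag{16}$$
By Lemma 2, the eigenvalues of $\check{\mathbf\Sigma}/\bar w$ agree, up to a factor $1+o(1)$, with those of a Gaussian SCM whose population covariance is
$$\mathbf\Psi=\mathbf B^{-1/2}(\mathbf C+\theta\mathbf P)\mathbf B^{-1/2}.$$
Without sources $\mathbf\Psi=\mathbf I$, which gives the first claim.

With sources, $\mathbf C+\theta\mathbf P\preceq\mathbf B+\theta\mathbf P$, so $\lambda_{p+1}(\mathbf\Psi)\le1$. By (4),
$$\mathbf C+\theta\mathbf P\preceq(1+\varepsilon_p^+)\mathbf B+\theta(\mathbf P-\mathbf a_0\mathbf a_0^H).$$
The last term has rank $p-1$, so $\lambda_p(\mathbf\Psi)\le1+\varepsilon_p^+$.

Compress the SCM to the orthogonal complement of the $p-1$ leading eigenvectors of $\mathbf\Psi$. The top eigenvalue of the compression bounds the $p$-th eigenvalue of the SCM. Hence
$$\lambda_p(\check{\mathbf\Sigma})\le(\bar w+o(1))\,\lambda_1\Big(\frac1N\mathbf Z_1^H\operatorname{diag}(1+\varepsilon_p^+,1,\dots,1)\,\mathbf Z_1\Big), \tag{17}$$
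where $\mathbf Z_1$ is standard Gaussian of size $(m-p+1)\times N$. When $\varepsilon_p^+\le\sqrt c$, the right side tends to $t_*$ by [3].

(ii) By (2) and Lemma 2, it suffices to apply the Courant–Fischer theorem to the quotient $\mathbf q^H\hat{\mathbf S}\mathbf q/\mathbf q^H\mathbf B\mathbf q$.

Let $w_i=\tau_iv(\tau_i\gamma)=\psi(\tau_i\gamma)/\gamma$. The equation defining $\gamma$ gives $\gamma\bar w\ge1$. Our hypothesis implies $c\phi_\infty\le1/2$, so $w_i\le2\phi_\infty\bar w$. Condition on the textures. Bernstein's concentration inequality and a net of the sphere, as in the proof of [17, Theorem 4.6.1], give an absolute constant $K'$ such that w.h.p.
$$\Big\|\frac1N\sum_iw_i\mathbf x_i\mathbf x_i^H\Big\|\le\bar w\,(1+K'\phi_\infty\sqrt c).$$
For $K\ge8K'$, this is at most $\bar w(1+\varepsilon_p^-/8)$. On $\ker\mathbf P$ the sources do not contribute to $\mathbf q^H\hat{\mathbf S}\mathbf q$, and $\mathbf B\succeq\mathbf C$. Therefore
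$$\lambda_{p'+1}(\check{\mathbf\Sigma})\le\bar w(1+\varepsilon_p^-/8)+o(1).$$

Now let $p'\ge1$. Since $v$ is non-increasing and $\mathbb E\tau=1$, we have $\bar v:=\mathbb E\,v(\tau\gamma)\ge\bar w$. The weights $v(\tau_i\gamma)$ and $w_i$ are bounded, so the law of large numbers gives
$$\mathbf M^H\hat{\mathbf S}\mathbf M=\bar w\,\mathbf M^H\mathbf C\mathbf M+\theta\bar v\,\mathbf I+o(1).$$
The projector $\mathbf P$ is dominated by one of rank $p$, so Theorem 2 gives $\|\mathcal T(\mathbf P)\|\le1-\varepsilon_p^-$. Uniformly over unit vectors $\mathbf q$ in the range of $\mathbf P$,
$$\frac{\mathbf q^H\hat{\mathbf S}\mathbf q}{\mathbf q^H\mathbf B\mathbf q}\ge\bar w\,\frac{\mathbf q^H\mathbf C\mathbf q+\theta}{\mathbf q^H\mathbf C\mathbf q+\theta(1-\varepsilon_p^-)}-o(1)\ge\bar w\Big(1+\frac{\varepsilon_p^-}2\Big)-o(1),$$
because $\mathbf q^H\mathbf C\mathbf q\le1\le\theta$. Hence $\lambda_{p'}(\check{\mathbf\Sigma})>t>\lambda_{p'+1}(\check{\mathbf\Sigma})$ w.h.p. □

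## III. RESULTS AND CONSEQUENCES

### A. Behavior of the Original Threshold

The threshold used in [6] has limit
$$t_0=\frac{\phi_\infty(1+\sqrt c)^2}{\gamma(1-c\phi_\infty)}.$$
In Gaussian noise $\bar w=1/(\gamma(1-c))$, so $t_0>\phi_\infty t_*$. For the sources of Theorem 1, (17) gives $\lambda_p(\check{\mathbf\Sigma})\le(1+\varepsilon_p^+)t_*+o(1)$ for every admissible $c$. Once $p$ is large enough that $\varepsilon_p^+\le\phi_\infty-1$, this threshold therefore undercounts at every power and every admissible ratio $N/m$.

### B. The Case of Sixteen Sources

The constants of the example are explicit. By (7), as $m\to\infty$ one may replace $\varepsilon_p^+$ by any number larger than
$$\pi^2(1+p^2)\Big/\int_{-1/2}^{1/2}F^2 .$$

Take $p=16$, an order that appears in the experiments of [6]. For $|t|\le0.1$ we have $\cos\pi t\ge0.95$ and $x+\sqrt{x^2-1}\ge2.37$. Hence $F(t)\ge0.95\cdot2.37^{13}/2>3.5\times10^4$ there, and the value $1.1\times10^{-5}$ is admissible.

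In the large dimension limit, these sixteen sources in Gaussian noise are thus undercounted whenever $N/m\le8\times10^9$, however strong they are. This is a worst case. It does not contradict simulations with other steering vectors, nor the theorems of [8], [9], whose summability assumption excludes the example.

### C. Other Whitening Matrices

Rectifying the Maronna estimator instead of the SCM, as in [8], [9], does not remove the obstruction. In Gaussian noise, (16) gives $\mathcal T(\hat{\mathbf\Sigma})\simeq\bar w\check{\mathbf C}$. Theorem 3(i) therefore holds for this variant, up to the scale factor $\bar w$.

A classical Bartlett taper does remove it when $\theta$ is fixed. Multiply the $k$-th diagonal of $\check{\mathbf C}$ by $(1-|k|/b_m)_+$, where the integers $b_m$ satisfy $b_m\to\infty$ and $b_m/m\to0$. This operation preserves the Loewner order. The entries of $\mathcal T(\mathbf P)$ have modulus at most $p/m$, so its tapered version has norm at most $pb_m/m$. By Lemma 2, the tapered estimate converges to $\mathbf C$.

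In Gaussian noise with $\theta\ge1$, all $p$ sources then separate from the noise edge for every admissible $c$, by [3]. The exponential cost is thus caused by the untapered rectification.

## IV. CONCLUSION AND PERSPECTIVES

For $p$ orthogonal sources of equal power, order selection after untapered Toeplitz whitening needs $(1+\sqrt2)^{4p+O(\log p)}$ snapshots per sensor in the worst case. No admissible Maronna weight, fixed threshold above the noise edge, or increase in power avoids this cost. The exponent is exact, because a Chebyshev window is optimal among all signals up to a power of $p$.

The polynomial factor remains undetermined, between $p^{-5}$ and $p^{24}$. The lower bound is attained by the Gaussian member of the CES family, and we have not determined the sample size for each non-constant texture separately.
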